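# Beating the Minimizability Gaps of Cross-Entropy with a Smooth Convex Surrogate Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual smooth surrogate losses all have $\mathcal H$-consistency bounds with a square-root growth rate, which led Mao, Mohri and Zhong (2024) to compare them through their minimizability gaps. This paper asks whether any convex loss can substantially outrank the logistic loss (cross-entropy) in that comparison. With two classes, or within the standard convex families, the possible gain is at most a factor of two. We show that with $n$ classes it is polynomial in $n$.

We introduce *Gamma-hinge losses*, which average the $\ell_r$-norm of the multi-class hinge vector over a Gamma-distributed margin. For every $C>1$ and $n>C^2$, one of these smooth convex losses satisfies the same $\mathcal H$-consistency bound as the logistic loss. Its minimizability gap is at most $C$ times the logistic gap, for every complete hypothesis set and every distribution. Under uniform label noise with an instance-dependent rate, its gap can be smaller by a factor of order $n^{\kappa(C)}$, where $\kappa(C)>0$ is explicit and tends to one as $C$ grows.

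The improvement carries over to the zero-one loss. On a linear problem where the logistic loss retains an excess error of $1/20$, the new loss has excess error $O(n^{-\kappa(C)/2})$. Finally, we prove that the exponent one is optimal: the largest gain available to a symmetric convex loss is $n^{1+o(1)}$.

## 1 Introduction

Classifiers are judged by the zero-one loss but trained with a surrogate, nearly always the logistic loss. That loss is convex and smooth, and its guarantees do not deteriorate with the number of classes. But could another convex loss offer guarantees that are never appreciably worse and sometimes far better?

The first comparisons of surrogates rested on Bayes-consistency and excess error bounds (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007). Awasthi et al. (2022) and Mao et al. (2023) then developed *$\mathcal H$-consistency bounds*. These control the zero-one error by a function of two terms: the surrogate estimation error, which training reduces, and the *minimizability gap*, which it cannot reduce. Frongillo and Waggoner (2021) showed that smooth, locally strongly convex losses have at best a square-root rate.

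Mao et al. (2024) proved that the rate is exactly square-root for smooth margin-based, comp-sum and constrained losses. They concluded that such losses should be compared through their minimizability gaps and their dependence on the number of classes. Within a one-parameter family of comp-sum losses, their analysis favors the logistic loss. We carry out this comparison over all symmetric differentiable convex losses, uniformly over complete hypothesis sets and distributions.

**Our results.** We scale each loss so that its bound near zero is at least as good as that of the logistic loss. It is *$C$-competitive* if its gap never exceeds $C$ times the logistic gap. Its *gain* is the largest factor by which its gap can be smaller.

We first show that a competitive loss must be minimized at a multiple of the log-probabilities (Section 3). It follows that binary losses, sum losses and the convex members of the comp-sum family above have gain at most two (Section 4).

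Our main contribution is a family that escapes this barrier (Section 5). For a score vector $u$ and a label $y$, define
$$
L^r_y(u)=\mathbb E\Big[\Big(\sum_{j=1}^n (u_j-u_y+Z)_+^r\Big)^{1/r}\Big]-r,\qquad Z\sim\mathrm{Gamma}(r,1). \tag{1}
$$
This loss obeys the tight $\mathcal H$-consistency bound of the logistic loss and is $n^{1/r}$-competitive (Theorem 6). For $r=\log n/\log C$, it is thus $C$-competitive, and its gain is $\Omega(n^{\kappa(C)})$ (Corollary 8). A worst-case price of $1+\epsilon$ already buys a polynomial gain.

The gain can be seen in the zero-one error of the learned classifier (Theorem 9). No competitive loss has gain above $3n(\log n+2)$, and the family (1) reaches $n^{1-o(1)}$ (Theorem 10).

Appendix A discusses related work and the origins of the tools we use.

## 2 Preliminaries

**Notation and definitions.** The labels are $\{1,\dots,n\}$ with $n\ge2$. A distribution on inputs and labels has conditional probability vector $p(x)$. A hypothesis $h$ maps $x$ to a score vector in $\mathbb R^n$ and predicts a label of highest score.

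A hypothesis set $\mathcal H$ is *complete* if $\{h(x):h\in\mathcal H\}=\mathbb R^n$ for all $x$. The symmetric and complete sets of Mao et al. (2024) have this property. It is a *cone* if it is closed under multiplication by positive scalars. Affine models and networks with an unconstrained affine last layer are complete cones.

We write $e_y$ for the coordinate vectors, $\pi(u)$ for the softmax of $u$, and
$$
\mathrm{Var}_q(\delta)=\sum_{i<j}q_iq_j(\delta_i-\delta_j)^2=\min_{c\in\mathbb R}\sum_iq_i(\delta_i-c)^2 .
$$

**Convex surrogates.** A *convex surrogate* is a loss $\ell(h,x,y)=L_y(h(x))$ with the following properties:

- each $L_y:\mathbb R^n\to\mathbb R_+$ is convex and differentiable, hence $C^1$;
- adding a constant to all scores leaves the loss unchanged;
- permuting the scores and the label together leaves the loss unchanged.

We set $K_{ij}(u)=\partial_jL_i(u)$ and $d_i(u)=-K_{ii}(u)=\sum_{j\ne i}K_{ij}(u)$. The logistic loss is $L_y(u)=-\log\pi_y(u)$.

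**Regrets and minimizability gaps.** The conditional Bayes error is $B_\ell(p)=\inf_u\langle p,L(u)\rangle$. It is finite, concave and upper semicontinuous, so it is continuous along every segment of the simplex. The conditional regret is $R_\ell(u,p)=\langle p,L(u)\rangle-B_\ell(p)$. In particular, $R_{\log}(u,p)=\mathrm{KL}(p\,\|\,\pi(u))$.

Let $\mathcal E_\ell(h)$ be the expected loss and $\mathcal E^*_\ell(\mathcal H)$ its infimum over $\mathcal H$. For a complete $\mathcal H$, the minimizability gap coincides with the approximation error and equals
$$
\mathcal M_\ell(\mathcal H)=\inf_{h\in\mathcal H}\mathbb E_x\,R_\ell(h(x),p(x)).
$$
Thus $\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x R_\ell(h(x),p(x))$. The same notation applies to the zero-one loss.

## 3 $\mathcal H$-consistency bounds

The pointwise transformation of a surrogate is
$$
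\mathcal T_\ell(t)=\inf\{R_\ell(u,p):\ p_1=\max_y p_y,\ u_2=\max_y u_y,\ p_1-p_2=t\}.
$$
For the logistic loss it is (Mao et al., 2023)
$$
\mathcal T_{\log}(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\ \ge\ t^2/2 .
$$
Whenever $\mathcal T_\ell(t)\ge t^2/2$ on $[0,1]$, Jensen's inequality gives, for every complete $\mathcal H$ and every $h\in\mathcal H$,
$$
\mathcal E_{0-1}(h)-\mathcal E^*_{0-1}(\mathcal H)+\mathcal M_{0-1}(\mathcal H)\le\sqrt{2\big(\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)\big)}. \tag{2}
$$

Multiplying a loss by a small constant shrinks its gaps and its transformation alike. A comparison of gaps therefore needs a fixed scale.

**Definition (Competitive losses).** A convex surrogate $\ell$ is *normalized* if $\liminf_{t\to0^+}\mathcal T_\ell(t)/t^2\ge1/2$. It is *$C$-competitive* if it is normalized and $\mathcal M_\ell(\mathcal H)\le C\mathcal M_{\log}(\mathcal H)$ for every input space, complete cone $\mathcal H$ and distribution. It is *competitive* if this holds for some finite $C$. Its *gain* is the supremum of $\mathcal M_{\log}(\mathcal H)/\mathcal M_\ell(\mathcal H)$ over those problems with $\mathcal M_{\log}(\mathcal H)>0$.

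Convexity is what makes the comparison nontrivial. The non-convex loss $\|\pi(u)-e_y\|_2^2$ satisfies (2), and its regret is at most $R_{\log}$ by Pinsker's inequality.

We say that $\ell$ has the *softmax link* if $R_\ell(u,\pi(u))=0$ for all $u$. The next lemma is the standard second-order representation of a proper loss, written in score coordinates. Appendix B gives a proof.

**Lemma 1.** *A convex surrogate has the softmax link if and only if $\pi_i(u)K_{ij}(u)=\pi_j(u)K_{ji}(u)$ for all $u,i,j$. In that case, define*
$$
Q_u(\delta)=-\sum_{i,j}\pi_i(u)\,\delta_iK_{ij}(u)\,\delta_j=\sum_{i<j}\pi_i(u)K_{ij}(u)(\delta_i-\delta_j)^2 .
$$
*Then, for any $p$ and $u$, with $q=\pi(u)$, $p^s=q+s(p-q)$ and coordinatewise division,*
$$
R_\ell(u,p)=\int_0^1(1-s)\,Q_{\log p^s}\Big(\frac{p-q}{p^s}\Big)\,ds. \tag{3}
$$

For the logistic loss, $Q_u=\mathrm{Var}_{\pi(u)}$. By (3), a bound on $Q_u/\mathrm{Var}_{\pi(u)}$ that is uniform in $u$ gives the same bound on $R_\ell/R_{\log}$. It therefore also bounds the ratio of the gaps for any complete $\mathcal H$.

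**Theorem 2 (Competitive losses have the softmax link).** *If $\ell$ is competitive, then $u\mapsto L(\lambda u)$ has the softmax link for some $\lambda>0$.*

**Proof sketch.** For a well-specified linear softmax model with Gaussian inputs, the logistic gap is zero, so the gap of $\ell$ is zero too. Some linear function of $\log p$ must then minimize the conditional error. Averaging over label permutations turns it into a multiple of $\log p$. The full proof is in Appendix C.

Rescaling the scores changes neither $\mathcal T_\ell$ nor the gap of a cone. We may therefore assume that competitive losses have the softmax link.

## 4 Binary classification and standard families

Call $v$ a *top tie* if $v_1=v_2=\max_y v_y$.

**Lemma 3.** *Let $\ell$ be a normalized convex surrogate with the softmax link.*

*(a) $K_{ij}(u)\ge0$ for all $u$ and $i\ne j$.*

*(b) At every top tie $v$, we have $d_2(v)+K_{21}(v)\ge2\pi_1(v)$, and hence $d_2(v)\ge\pi_1(v)$.*

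**Proof.** (a) Suppose $K_{ij}(u)<0$, and let $v=u-se_j$. By convexity, $L_i(v)\to\infty$ as $s\to\infty$. Yet $\pi_i(v)\ge\pi_i(u)$, and the link gives
$$
\pi_i(v)L_i(v)\le\langle\pi(v),L(v)\rangle\le\langle\pi(v),L(0)\rangle=L_1(0).
$$
This is a contradiction.

(b) Let $q=\pi(v)$. By symmetry, $K_{11}=K_{22}$ and $K_{12}=K_{21}$ at $v$, so $Q_v(e_1-e_2)=2q_1(d_2+K_{21})$. Applying (3) to $p=q+\frac t2(e_1-e_2)$ gives
$$
\mathcal T_\ell(t)\le R_\ell(v,p)=\frac{d_2(v)+K_{21}(v)}{4q_1}\,t^2+o(t^2). \tag{4}
$$
Normalization yields the first inequality. The second follows because $K_{21}\le d_2$ by (a). ∎

By (4), every competitive loss has the square-root growth rate.

A *sum loss* has the form $L_y(u)=\sum_{j\ne y}\Phi(u_j-u_y)$, with $\Phi\ge0$ convex and differentiable. The comp-sum losses compared by Mao et al. (2024) are $L_y(u)=(\pi_y(u)^{\tau-1}-1)/(1-\tau)$. They are convex for $\tau\in[0,1]$, and $\tau=1$ is the logistic loss.

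**Proposition 4 (A factor-two barrier).** *A competitive loss has gain at most $2$ if $n=2$, if it is a sum loss, or if it is a multiple of a comp-sum loss with $\tau\in[0,1]$.*

**Proof.** It suffices to show that $Q_u\ge\frac12\mathrm{Var}_{\pi(u)}$. By Lemma 3(b),
$$
\liminf_{s\to\infty}d_2\big(s(e_1+e_2)\big)\ge1/2. \tag{5}
$$

For $n=2$, every convex surrogate is a sum loss. For a sum loss, $K_{ij}=\Phi'(u_j-u_i)\ge0$. Since $\Phi$ is convex, non-decreasing and bounded below, $\Phi'(-s)\to0$. Hence (5) gives $\Phi'(0)\ge1/2$. For any pair of labels, ordered so that $u_i\le u_j$, we get $\pi_iK_{ij}\ge\pi_i/2\ge\pi_i\pi_j/2$, as required.

For $\mu$ times a comp-sum loss, rescale the scores by $\alpha=1/(2-\tau)$ and put $\nu=\pi(\alpha u)$. Then $K_{ij}=\mu\alpha\,\nu_i^{\tau-1}\nu_j$ for $i\ne j$, and $\pi_i\nu_i^{\tau-1}$ is proportional to $\nu_i$. Lemma 1 gives the softmax link and
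$$
Q_u(\delta)=\mu\alpha\min_c\sum_i\pi_i\nu_i^{\tau-1}(\delta_i-c)^2\ge\mu\alpha\,\mathrm{Var}_{\pi(u)}(\delta).
$$
Finally, (5) reads $\mu\alpha2^{-\tau}\ge1/2$, so $\mu\alpha\ge1/2$. ∎

The binary case is in essence the convexity constraint of Reid and Williamson (2010). The proposition might suggest that the logistic loss is optimal up to a constant for every $n$. We now show that it is not.

## 5 Multi-class classification

### 5.1 Gamma-hinge losses

For $r>2$, let $\ell_r$ be the loss (1), where $Z$ has density $z^{r-1}e^{-z}/\Gamma(r)$ on $(0,\infty)$. We abbreviate $R_{\ell_r}$, $\mathcal T_{\ell_r}$ and $\mathcal M_{\ell_r}$ as $R_r$, $\mathcal T_r$ and $\mathcal M_r$. A scalar added to a vector is added to each coordinate.

For $z\in\mathbb R^n$ with at least one positive coordinate, put
$$
N(z)=\|z_+\|_r,\qquad b_j=\frac{(z_j)_+}{N(z)},\qquad D(z)=\sum_j\partial_jN(z)=\sum_jb_j^{r-1}.
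$$
Thus $L^r_y(u)=\mathbb E\,N(u-u_y+Z)-r$. Since $\sum_jb_j^r=1$, the bound $b_j\le1$ and Hölder's inequality give
$$
1\le D(z)\le n^{1/r}. \tag{6}
$$

**Theorem 5 (Link and curvature).** *The loss $\ell_r$ is a convex surrogate of class $C^2$, with*
$$
|\langle\nabla L^r_y(u),\delta\rangle|\le2n^{1/r}\|\delta\|_\infty,\qquad \delta^\top\nabla^2L^r_y(u)\,\delta\le4n^{2/r}\|\delta\|_\infty^2 .
$$
*It has the softmax link. If $Y\sim\pi(u)$ is independent of $Z$ and $A=u_Y-Z$, then*
$$
Q_u(\delta)=\mathbb E\big[D(u-A)\,\mathrm{Var}(\delta_Y\mid A)\big]. \tag{7}
$$

**Proof.** The function $N$ is convex, and the two invariances are clear from (1). The $y$-th coordinate of $u-u_y+Z$ is $Z>0$. Hence $N(u-u_y+Z)\ge Z$ and $L_y^r\ge0$.

Where $N>0$, it is $C^2$. Its gradient has $\ell_1$-norm $D$, and by Hölder's inequality
$$
w^\top\nabla^2N\,w\le\frac{r-1}N\sum_jb_j^{r-2}w_j^2\le\frac{r-1}N\,n^{2/r}\|w\|_\infty^2 .
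$$
Since $\mathbb E[(r-1)/Z]=1$, we may differentiate twice under the expectation. Taking $w=\delta-\delta_y$ gives the two derivative bounds.

The joint density of $(Y,A)$ at $(i,a)$ is
$$
\pi_i(u)\,\frac{(u_i-a)_+^{r-1}e^{a-u_i}}{\Gamma(r)}\ \propto\ e^a\,(u_i-a)_+^{r-1}.
$$
The factor $e^{u_i}$ in the softmax has cancelled. Therefore $\mathbb P(Y=i\mid A)=\partial_iN(u-A)/D(u-A)$. For $i\ne j$, it follows that
$$
\pi_i(u)K_{ij}(u)=\mathbb E\big[1_{Y=i}\,\partial_jN(u-A)\big]=\mathbb E\big[D(u-A)\,\mathbb P(Y=i\mid A)\,\mathbb P(Y=j\mid A)\big].
$$
This is symmetric in $i$ and $j$, so Lemma 1 gives the link. Multiplying by $(\delta_i-\delta_j)^2$ and summing over $i<j$ gives (7). ∎

The logistic loss charges a small score error $\delta$ its full variance. By (7), $\ell_r$ charges only the part that cannot be predicted from $A$, a noisy reading of the true label's score. One draw of $Z$ gives an unbiased gradient in $O(n)$ operations.

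### 5.2 Comparison with the logistic loss

**Theorem 6 (Same bound, comparable gaps).** *For all $r>2$,*
$$
\mathcal T_r\ge\mathcal T_{\log}\qquad\text{and}\qquad R_r\le n^{1/r}R_{\log}.
$$
*In particular, $\ell_r$ satisfies (2), and $\mathcal M_r(\mathcal H)\le n^{1/r}\mathcal M_{\log}(\mathcal H)$ for every complete $\mathcal H$ and every distribution.*

**Proof.** By (6), (7) and the law of total variance, $Q_u\le n^{1/r}\mathrm{Var}_{\pi(u)}$. The second inequality then follows from (3).

For the first, note that $c\mapsto N(u-c+Z)$ has derivative $-D\le-1$ for $c\le\max_yu_y$. Hence
$$
L_j^r(u)-L_i^r(u)\ge u_i-u_j\qquad\text{whenever }u_i\ge u_j. \tag{8}
$$
Let $u_2\ge u_1$ and $p_1-p_2=t\ge0$. By continuity along the segment from $p$ to the uniform distribution, we may assume that $p$ has full support. Let $\bar p=p-\frac t2(e_1-e_2)$ and $m=\bar p_1=\bar p_2\le1/2$. By (8),
$$
\langle p,L^r(u)\rangle=\langle\bar p,L^r(u)\rangle+\tfrac t2\big(L_1^r(u)-L_2^r(u)\big)\ge B_{\ell_r}(\bar p).
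$$
Because of the link, the derivative of $B_{\ell_r}$ at an interior point $q$ in the direction $e_1-e_2$ is $(L^r_1-L^r_2)(\log q)$. Using (8) again,
$$
R_r(u,p)\ge B_{\ell_r}(\bar p)-B_{\ell_r}(p)\ge\int_0^{t/2}\log\frac{m+s}{m-s}\,ds\ge\int_0^{t/2}\log\frac{1+2s}{1-2s}\,ds=\mathcal T_{\log}(t).\qquad∎
$$

## 6 Minimizability gaps

Fix $C>1$ and $n>C^2$, and set $r=\log n/\log C$. Then $\ell_r$ is $C$-competitive, and its Lipschitz and smoothness bounds do not depend on $n$. Define
$$
I(x)=x-1-\log x,\qquad c=\frac{\log C}{C-1}\in(0,1),\qquad\kappa=\kappa(C)=\frac{I(c)}{\log C}>0 .
$$
We have $\kappa(C)\sim(C-1)/8$ as $C\to1$, $\kappa(e)\approx0.123$, and $\kappa(C)\to1$ as $C\to\infty$.

### 6.1 Small gaps under label noise

Let $S$ be a set of labels and $\beta\in(0,1/2]$. Call a distribution $p$ *$(S,\beta)$-separated* if $\beta\le p(S)\le1-\beta$ and $p_i\ge\beta n\,p_j$ for all $i\in S$, $j\notin S$. Such a distribution consists of some plausible labels and a diffuse tail.

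**Theorem 7 (Errors in the tail mass are almost free).** *Suppose that $p$ and $\pi(u)$ are $(S,\beta)$-separated, and that they have the same conditional distributions on $S$ and on its complement. Then*
$$
R_r(u,p)\le2C\beta^{-2}\,n^{-\kappa}\,R_{\log}(u,p).
$$

**Proof.** In (3), each $p^s$ is $(S,\beta)$-separated, and the direction $(p-q)/p^s$ is constant on $S$ and on its complement. Both quadratic forms ignore constants, so it suffices to compare them in the direction $1_S$. The logistic form is $\mathrm{Var}_{p^s}(1_S)\ge\beta/2$.

Let $v=\log p^s$ and $c'=cC=c+\log C>1$. Note that $I(c')=I(c)$ and $e^{-rI(c)}=n^{-\kappa}$. We have $\mathbb Ee^{\theta Z}=(1-\theta)^{-r}$ for $\theta<1$. Markov's inequality with $\theta=1-1/c<0$, and then with $\theta=1-1/c'\in(0,1)$, gives
$$
\mathbb P(Z\le rc)\le n^{-\kappa},\qquad\mathbb P\big(Z\ge rc'-\log(1/\beta)\big)\le n^{-\kappa}/\beta .
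$$

Given $A=v_Y-Z$, guess that $Y\in S$ exactly when $A>\max_{j\notin S}v_j-rc$. If $Y\notin S$, a wrong guess requires $Z<rc$. If $Y\in S$, separation shows that a wrong guess requires
$$
Z\ge rc+\log(\beta n)=rc'-\log(1/\beta).
$$
The guess is thus wrong with probability at most $n^{-\kappa}/\beta$.

Conditional expectation minimizes the mean squared error, so $\mathbb E\,\mathrm{Var}(1_S(Y)\mid A)\le n^{-\kappa}/\beta$. By (6) and (7),
$$
Q_v(1_S)\le Cn^{-\kappa}/\beta\le2C\beta^{-2}n^{-\kappa}\,\mathrm{Var}_{p^s}(1_S).\qquad∎
$$

We apply this to the noise model of the multi-class example of Mao et al. (2024), now with a rate that varies with the input.

**Corollary 8 (Polynomial gain).** *Let $n\ge1/\beta$. Suppose that a clean label $f(x)$ is replaced, with probability $\eta(x)\in[\beta,1-\beta]$, by a uniformly random different label. Let $\mathcal H=\{x\mapsto We_{f(x)}:W\in\mathbb R^{n\times n}\}$. Then*
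$$
\mathcal M_r(\mathcal H)\le2C\beta^{-2}n^{-\kappa}\,\mathcal M_{\log}(\mathcal H),
$$
*and $\mathcal M_{\log}(\mathcal H)>0$ unless $\eta(x)$ is almost surely a function of $f(x)$. In particular, the gain of $\ell_r$ is at least $n^\kappa/(32C)$.*

**Proof.** The logistic best-in-class hypothesis $h^*$ satisfies $\pi(h^*(x))=\mathbb E[p(x)\mid f(x)]$. This is the same noise model with rate $\mathbb E[\eta(x)\mid f(x)]\in[\beta,1-\beta]$.

Since $(n-1)\beta/(1-\beta)\ge\beta n$, both $p(x)$ and $\pi(h^*(x))$ are $(\{f(x)\},\beta)$-separated. Apply Theorem 7 to $h^*(x)$ and average over $x$. The logistic regret at $x$ vanishes only if the two rates agree. For the last claim, take $\beta=1/4$ when $n\ge4$. When $n<4$, we have $n^\kappa<32$, and the claim follows from Theorem 6. ∎

### 6.2 Consequences for the zero-one error

A large logistic gap reflects an attempt to fit the noise rate. That attempt can damage the classifier elsewhere.

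**Theorem 9 (Separation in zero-one error).** *For every $n\ge12$, there are a complete linear hypothesis set $\mathcal H$ and a distribution whose Bayes classifier lies in $\mathcal H$, with the following properties. For all $h\in\mathcal H$,*
$$
\mathcal E_{0-1}(h)-\mathcal E^*_{0-1}(\mathcal H)\ \ge\ \tfrac1{20}-10\big(\mathcal E_{\log}(h)-\mathcal E^*_{\log}(\mathcal H)\big),
$$
*whereas, for $1<C<\sqrt n$,*
$$
\mathcal E_{0-1}(h)-\mathcal E^*_{0-1}(\mathcal H)\ \le\ \sqrt{2\big(\mathcal E_{\ell_r}(h)-\mathcal E^*_{\ell_r}(\mathcal H)\big)+200\,C\,n^{-\kappa}} .
$$

**Proof sketch.** One binary feature is irrelevant to the best label but predicts the noise rate on half of the inputs. The logistic loss puts weight on this feature, which flips its decision on a quarter of the inputs. By Theorem 7, ignoring the feature costs $\ell_r$ almost nothing, and (2) applies. The full proof is in Appendix D.

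### 6.3 Dependency on the number of classes

**Theorem 10 (Upper and lower bound on the gain).** *Let $G_n$ be the supremum of the gains of all competitive convex surrogates with $n$ classes. For $n>e^4$,*
$$
\frac n{32}\exp\Big(-\sqrt{\log n}\,\big(\tfrac12\log\log n+3\big)\Big)\ \le\ G_n\ \le\ 3n(\log n+2).
$$
*Hence $G_n=n^{1+o(1)}$.*

**Proof sketch.** The lower bound is Corollary 8 with $r=\sqrt{\log n}$. For the upper bound, convexity transfers the estimate of Lemma 3 from ties between two dominant labels to all top ties, at the cost of a factor of order $\log n$. Symmetry then forces each lower-scored label to place at least a $1/(n-1)$ share of its slope $d_j$ on the highest score. The full proof is in Appendix E.

The limit $\kappa(C)\to1$ is therefore the best possible.

## 7 Conclusion

When convex losses are ranked by their minimizability gaps, the logistic loss is optimal up to a factor of two for binary problems and within the standard convex families. It is not optimal up to any constant as the number of classes grows. Gamma-hinge losses keep its $\mathcal H$-consistency bound, concede an arbitrarily small factor in the worst case, and gain a power of $n$ under label noise. The limiting exponent of this gain is sharp.

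## Appendix A. Related work

The closest work is that of Mao et al. (2023, 2024), who compare upper bounds on the gaps of comp-sum losses for bounded scores and deterministic labels. We compare the gaps themselves, for complete hypothesis sets and all distributions. Our convex surrogates are the differentiable convex members of the permutation-equivariant relative-margin class of Wang and Scott (2024).

Cao et al. (2025) and Mohri and Zhong (2026) improve on the logistic loss in another direction, with smooth convex losses that have linear growth rates. By the proof of Theorem 2 and by (4), a convex surrogate in our sense with a linear rate has a positive gap on a problem where the logistic gap is zero. It is therefore not competitive.

Reid and Williamson (2010) and Reid et al. (2012) characterize when a proper loss composed with a given link is convex. The one-vs-each loss of Titsias (2016) is a convex loss with the softmax link, and it falls under Proposition 4.

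Formula (3) goes back to the representation of Savage (1971). Detailed balance appears as a source of consistent objectives in Sohl-Dickstein et al. (2011). The description of proper losses by homogeneous potentials is used by Dawid et al. (2012). Comparing curvature with that of the log loss is the mixability criterion of van Erven et al. (2012). The reduction to a tie between two labels in Theorem 6 follows Zhang (2004) and Ávila Pires and Szepesvári (2016).

At $r=1$, formula (1) is a sum loss in the form of Weston and Watkins (1999), built on the potential associated with MadaBoost (Domingo and Watanabe, 2000). As $r\to\infty$, it tends to the logistic loss. For $r=1$, the variable $A$ is the log-height in slice sampling (Neal, 2003), and Gamma-distributed versions are used for sampling by Zhang et al. (2016). To our knowledge, the losses (1) for $r>1$ and their guarantees are new.

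## Appendix B. Proof of Lemma 1

Shift invariance gives $\sum_jK_{ij}=0$. If $\pi_iK_{ij}=\pi_jK_{ji}$, then $\sum_i\pi_iK_{ij}=\pi_j\sum_iK_{ji}=0$. So $u$ is a critical point of the convex function $\langle\pi(u),L(\cdot)\rangle$, and hence a minimizer.

Conversely, assume the softmax link, so that $\sum_ie^{u_i}\nabla L_i(u)=0$. The function $F(u)=\sum_ie^{u_i}L_i(u)$ then satisfies $\partial_iF=e^{u_i}L_i$, and is therefore $C^2$. The symmetry of its Hessian is the stated condition. The two expressions for $Q_u$ agree by this symmetry and $\sum_jK_{ij}=0$.

Let $\varphi(s)=B_\ell(p^s)$. For $s<1$, we have $\varphi(s)=\langle p^s,L(\log p^s)\rangle$. Stationarity gives
$$
\varphi'(s)=\langle p-q,L(\log p^s)\rangle,\qquad\varphi''(s)=-Q_{\log p^s}\big((p-q)/p^s\big).
$$
Also $R_\ell(u,p)=\varphi(0)+\varphi'(0)-\varphi(1)$. Apply Taylor's formula on $[0,b]$ and let $b\uparrow1$. Since $\varphi$ is concave and continuous on $[0,1]$, monotone convergence gives (3). ∎

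## Appendix C. Proof for the softmax link (Theorem 2)

Let $V=\{u:\sum_yu_y=0\}$, and let $\bar L$ be the restriction of $\sum_yL_y$ to $V$. We first show that $\bar L$ is coercive.

The directions along which $\bar L$ is everywhere non-increasing form a convex cone in $V$, invariant under permutation matrices $P$. Suppose it contains some $w\ne0$. Then it contains $-w=\sum_{P\ne\mathrm{Id}}Pw$, so it contains the span of the vectors $Pw$, which is $V$. In that case $\bar L$ is constant. Each $L_y$ is then bounded and convex, hence constant, which contradicts normalization.

The cone is therefore $\{0\}$. A finite convex function with no such direction has bounded sublevel sets (Rockafellar, 1970, Theorems 8.4 and 8.7). By convexity, $\bar L(u)\ge a\|u\|-a'$ on $V$ for some $a,a'>0$.

Now let $x$ be standard Gaussian on $\mathbb R^n\setminus\{0\}$, let $p(x)=\pi(x)$, and let $\mathcal H=\{x\mapsto Wx\}$. This is a complete cone with $\mathcal M_{\log}(\mathcal H)=0$, so $\mathcal M_\ell(\mathcal H)=0$.

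By shift invariance, we may restrict to matrices $W$ with range in $V$. On these, the expected loss is at least $a\,\mathbb E[\min_yp_y(x)\|Wx\|]-a'$, so it is coercive in $W$. It is lower semicontinuous by Fatou's lemma, and thus has a minimizer $W$. Since the gap is zero, $R_\ell(Wx,\pi(x))=0$ almost everywhere, and then everywhere by continuity.

By symmetry, the same holds for each $P^{-1}WP$. By convexity, it holds for their average. That average commutes with all permutations, so it has the form $\lambda\,\mathrm{Id}+\lambda'\mathbf 1\mathbf 1^\top$. Hence $R_\ell(\lambda x,\pi(x))=0$ for all $x$.

Finally, suppose $\lambda\le0$. For $p=\frac1n\mathbf 1+\frac t2(e_1-e_2)$ with $0<t<2/n$, the vector $\lambda\log p$ has zero regret and its second coordinate is maximal. This gives $\mathcal T_\ell(t)=0$, contradicting normalization. ∎

## Appendix D. Proof for the zero-one separation (Theorem 9)

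Let $\sigma(z)=1/(1+e^{-z})$, and let $\mathrm{kl}$ denote binary relative entropy. Set $t^*=\frac12\log6$ and $\rho=\sigma(t^*)+\frac15\approx0.910$.

**The problem.** Inputs are pairs $(b,k)\in\{\pm1\}\times\{1,\dots,n\}$. The hypotheses are $h(b,k)=bw+v^k$, with arbitrary $w,v^1,\dots,v^n\in\mathbb R^n$. The sign $b$ is uniform and independent of $k$. The index $k$ equals $1$ with probability $1/2$, and is otherwise uniform on $\{2,\dots,n\}$. The labels are distributed as follows.

- At $(b,1)$, label $1$ has probability $\rho$ if $b=1$, and $1-\rho$ if $b=-1$. The other labels share the remainder equally.
- At $(b,k)$ with $k\ge2$, label $1$ has probability $2/5$ and label $k$ has probability $3/5$.

Since $1-\rho>1/12\ge1/n$, the Bayes classifier predicts $k$ at $(b,k)$. It belongs to $\mathcal H$, so $\mathcal M_{0-1}(\mathcal H)=0$.

**The Gamma-hinge loss.** Take $w=0$ and $v^1=\log(n-1)\,e_1$. For $k\ge2$, choose $v^k$ with arbitrarily small regret. At $(\pm1,1)$, the logistic regret is $\mathrm{kl}(\rho\|\frac12)\le\log2$, and Theorem 7 applies with $S=\{1\}$ and $\beta=1/12$. Therefore
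$$
\mathcal M_r(\mathcal H)\le144(\log2)\,Cn^{-\kappa}\le100\,Cn^{-\kappa},
$$
and (2) gives the second claim.

**The logistic loss.** For $h\in\mathcal H$ and $k\ge2$, put $t_k=w_1-w_k$ and $z_k^\pm=v_1^k-v_k^k\pm t_k$. Let $\bar t$ be the average of the $t_k$. Conditioning the softmax on $\{1,k\}$ shows that the regret at $(\pm1,k)$ is at least $\mathrm{kl}(\frac25\|\sigma(z_k^\pm))$.

At $(\pm1,1)$, the regret is convex in the scores and symmetric in coordinates $2,\dots,n$. Averaging those coordinates can only lower it. So, for some $m\in\mathbb R$, the mean regret at these two points is at least
$$
\tfrac12g(\bar t+m)+\tfrac12g(\bar t-m)\ \ge\ g(\bar t)\ \ge\ g(t^*)-\tfrac15(\bar t-t^*).
$$
Here $g(t)=\mathrm{kl}(\rho\|\sigma(t))$ is convex, with $g'(t^*)=\sigma(t^*)-\rho=-1/5$.

We have $t_k=(z_k^+-z_k^-)/2$, and $\mathrm{kl}(a\|\sigma(z))=\log(1+e^z)-az$ up to a term depending only on $a$. Adding the lower bounds gives
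$$
\mathbb E\,R_{\log}(h(x),p(x))\ \ge\ c_0+\frac1{4(n-1)}\sum_{k\ge2}\Big[\mathrm{kl}\big(\tfrac35\,\|\,\sigma(z_k^+)\big)+\mathrm{kl}\big(\tfrac15\,\|\,\sigma(z_k^-)\big)\Big], \tag{9}
$$
where $c_0$ does not depend on $h$.

Take $w=t^*e_1$ and $v^1=\log(n-1)e_1$. For $k\ge2$, take $v_1^k=\frac12\log\frac38$ and $v_k^k=0$, and send the other coordinates of $v^k$ to $-\infty$. Then $z_k^+=\log\frac32$ and $z_k^-=\log\frac14$, so the sum in (9) vanishes. All the inequalities above become equalities in the limit. Hence $c_0=\mathcal M_{\log}(\mathcal H)$.

Let $\epsilon$ be the logistic estimation error of $h$, and let $\phi$ be the fraction of indices $k\ge2$ for which $h$ predicts $k$ at $(+1,k)$. For such $k$ we have $z_k^+\le0$, so $\mathrm{kl}(\frac35\|\sigma(z_k^+))\ge1/50$ by Pinsker's inequality. By (9), $\epsilon\ge\phi/200$.

The points $(+1,k)$ with $k\ge2$ have total mass $1/4$, and a wrong prediction there has zero-one regret at least $1/5$. The excess error is thus at least $(1-\phi)/20\ge1/20-10\epsilon$. ∎

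## Appendix E. Proof for the optimal gain (Theorem 10)

**Lower bound.** Let $\gamma=\sqrt{\log n}>2$ and $C=e^\gamma$, so that $r=\gamma$. Since $\log(C-1)\ge\gamma-1$,
$$
\kappa\log n=rI(c)\ge\gamma(-1-\log c)\ge\gamma(\gamma-\log\gamma-2).
$$
Corollary 8 gives a gain of at least $n^\kappa/(32C)\ge\frac n{32}e^{-\gamma(\log\gamma+3)}$.

**Upper bound.** Let $\ell$ be competitive. By Theorem 2, we may assume that it has the softmax link.

*Step 1: every top tie $v$ satisfies $d_2(v)\ge d_*:=1/(3(\log n+2))$.* Write $d=d_1(v)=d_2(v)$, $s=\log n$ and $v'=v+s(e_1+e_2)$. Then $v'$ is a top tie with $\pi_1(v')\ge1/3$. Put $d'=d_2(v')$ and $K'=K_{21}(v')$. Lemma 3 gives $d'\ge K'$ and $d'\ge1/3$.

The tangent-plane inequalities for $L_2$ at $v$ and at $v'$ give
$$
L_2(v')\ge L_2(v)+s\big(K_{21}(v)-d\big)\ge L_2(v)-sd,
$$
$$
L_2(v+e_1)\ge L_2(v')+K'+s(d'-K')\ge L_2(v')+d'\ge L_2(v')+\tfrac13,
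$$
where the second line uses $s\ge1$.

In the other direction, let $\theta\ge0$. Lemma 1, Lemma 3(a) and the convexity of $L_1$ give, in turn,
$$
K_{21}(v+\theta e_1)=e^\theta K_{12}(v+\theta e_1)\le e^\theta d_1(v+\theta e_1)\le e^\theta d .
$$
Integrating over $\theta\in[0,1]$ yields $L_2(v+e_1)\le L_2(v)+(e-1)d$. The three estimates together give $(s+e-1)d\ge1/3$, which proves the claim.

*Step 2: comparison of curvatures.* Take any $u$, and relabel so that $u_1=\max_yu_y$. Fix $j\ne1$. By convexity, $d_j$ is non-increasing in $u_j$. Raising $u_j$ to $u_1$ produces a top tie up to relabeling, so $d_j(u)\ge d_*$.

For $k\notin\{1,j\}$, the convex function $L_j$ is invariant under exchanging coordinates $1$ and $k$. Since $u_1\ge u_k$, this implies $K_{j1}(u)\ge K_{jk}(u)$. Hence $K_{j1}(u)\ge d_j(u)/(n-1)\ge d_*/n$.

All terms in the second expression for $Q_u$ are non-negative, by Lemma 3(a). Keeping only the pairs that contain label $1$,
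$$
Q_u(\delta)\ge\frac{d_*}n\sum_j\pi_j(u)(\delta_j-\delta_1)^2\ge\frac{d_*}n\,\mathrm{Var}_{\pi(u)}(\delta).
$$
By (3), $\mathcal M_\ell(\mathcal H)\ge(d_*/n)\,\mathcal M_{\log}(\mathcal H)$ for every complete cone and every distribution. ∎

## Appendix F. Future work

Theorem 10 identifies the optimal exponent when the competitive ratio is unrestricted. We do not know the optimal exponent for a fixed $C$, and we do not claim that $\kappa(C)$ attains it. The comparison is proved for complete hypothesis sets, and bounded scores would need a separate analysis. Finally, the gains are asymptotic in $n$, and their size at practical class counts remains to be measured.
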